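# Efficient Maximum Likelihood Estimation for the Measurement Error Logistic Regression Model with Unknown Covariate Distribution

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We study logistic regression, binary or polytomous, when the covariates are observed only with additive normal error of known nonsingular covariance. There are no validation data, and the likelihood is maximized over the regression parameter and all covariate distributions. We prove that the resulting estimate of the regression parameter is asymptotically normal and attains the semiparametric information bound, and that likelihood ratio tests have their usual chi-squared limits. The true covariate distribution is required to have a nonzero absolutely continuous part and to satisfy $E\exp|Z|^a<\infty$ for some $a>0$. The result holds in any fixed dimension, for errors of any fixed size, and for approximate maximizers. The proof uses no least favorable submodel. It shows instead that the gradient function of the fitted mixture, which is entire and vanishes at the fitted atoms, is much smaller than the sampling error.

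AMS 2020 subject classification. Primary 62G20; secondary 62J12, 62F12.

Other Keywords: Incomplete data, Maximum likelihood estimation, Measurement error, Mixture model, Semiparametric efficiency.

## 1 Introduction.

Suppose that a response $U\in\{0,\dots,J\}$ depends on a covariate $Z\in R^d$ through

$$\Pr\{U=u\mid Z=z\}=\pi_\theta(u|z)=\frac{\exp(\alpha_u+\beta_u^tz)}{N(z)},\qquad N(z)=\sum_{j=0}^J\exp(\alpha_j+\beta_j^tz). \tag{1}$$

Here $\theta\in R^k$ and $(\alpha_u,\beta_u)=M_u^t\theta$, where the $M_u$ are known $k\times(d+1)$ matrices. We assume that $M_0=0$, and that $M_u^t\theta=0$ for all $u$ only if $\theta=0$. Binary logistic regression has $J=1$ and $M_1$ equal to the identity. Multinomial and adjacent-category logit models also have this form.

Suppose further that $Z$ has distribution $F$ and cannot be observed. The data are $n$ independent copies of $Y=(U,V)$, where $V-Z$ is $N(0,\Sigma)$ and independent of $(U,Z)$. The matrix $\Sigma$ is known and nonsingular. After a linear change of coordinates it is the identity, and we assume this throughout.

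The binary case is the main example of Gu and Kong [1]. They computed the maximum likelihood estimate (MLE) by stochastic approximation with Markov chain Monte-Carlo, and their simulations show that it remains accurate when the measurement error is large. They took $F$ to be known. Since $Z$ is never seen, this is seldom realistic, and a wrong choice of $F$ can make the estimate inconsistent.

One remedy is to give up the likelihood. Stefanski and Carroll [2] found estimating equations that are unbiased for every $F$ and identified the optimal one; see also [3]. The optimal equation depends on the unknown $F$, and equations of this kind can have several roots.

Another remedy is to maximize the likelihood over $F$ as well as $\theta$. This method goes back to Kiefer and Wolfowitz [4], who proved consistency for general mixture models. It has been developed for measurement error problems in [5], [6] and [7]. Van der Vaart [8] proved its efficiency in three mixture models, including linear errors-in-variables regression. In those models the efficient score is the score of a submodel through the estimate, so the MLE solves the efficient score equation exactly. Murphy and van der Vaart [9] treated the logistic model of [10], in which $Z$ is observed for part of the sample. To our knowledge, the limit distribution of the MLE in the logistic model without such validation data has remained unknown.

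The difficulty is that the scores obtained by moving or reweighting the atoms of the fitted $F$ have entire numerators. The least favorable direction involves the logistic function, which has poles. The method of [8] therefore does not apply, and the direction has to be approximated through a normal deconvolution.

We show that the MLE is nevertheless asymptotically normal and efficient, under Conditions (C.1) and (C.2) below. Sections 2 and 3 describe the estimate and the information bound. Section 4 states the theorem, which is proved in the Appendix.

## 2 The Estimate.

Let $\phi$ be the standard normal density on $R^d$, extended to complex arguments by $\phi(\zeta)=(2\pi)^{-d/2}\exp(-\zeta^t\zeta/2)$. The density of $Y$ is

$$p_{\theta,F}(u,v)=\int\phi(v-z)\pi_\theta(u|z)F(dz).$$

The log-likelihood and the profile log-likelihood are

$$l_n(\theta,F)=\sum_{i=1}^n\log p_{\theta,F}(Y_i),\qquad pl_n(\theta)=\sup_F l_n(\theta,F).$$

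The supremum is over all probability measures on $R^d$, and $\theta$ ranges over all of $R^k$.

Each function $z\mapsto\phi(V_i-z)\pi_\theta(U_i|z)$ decreases strictly along rays outside the ball

$$|z|\le\max_i|V_i|+2\max_u|\beta_u|. \tag{2}$$

Hence the supremum defining $pl_n(\theta)$ is attained, and every maximizer is supported in (2). It also follows that $pl_n$ is locally Lipschitz.

Write $\bar z=(1,z^t)^t$. The complete data score is

$$H(\theta,u,z)=\Big\{M_u-\sum_j\pi_\theta(j|z)M_j\Big\}\bar z,$$

and the observed data score is

$$h_n(\theta,F)=\nabla_\theta l_n(\theta,F)=\sum_{i=1}^nE_{\theta,F}[H(\theta,U,Z)\mid Y=Y_i]. \tag{3}$$

The algorithm of [1] solves $h_n(\theta,F)=0$ for a given $F$. Here $F$ is fitted too.

Let $(\theta_0,F_0)$ be the true parameter, with density $p_0$ and distribution $P_0$ for $Y$. We assume that

(C.1) $\int\exp(|z|^a)F_0(dz)<\infty$ for some $0<a\le1$, and

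(C.2) $F_0$ is not singular with respect to Lebesgue measure.

## 3 The Efficient Score.

We use the sufficient statistic of [2]. For given $(\theta,F)$ put

$$T=V+\beta_U,\qquad \tilde F(dz)=\frac{F(dz)}{N(z)},\qquad q=\phi*\tilde F=p_{\theta,F}(0,\cdot),$$

$$w_u(t)=\exp(\alpha_u+\beta_u^tt-|\beta_u|^2/2),\qquad w=\sum_uw_u .$$

Completing the square shows that the joint law of $(U,T,Z)$ is

$$w_u(t)\,\phi(t-z)\,dt\,\tilde F(dz). \tag{4}$$

Thus $U$ and $Z$ are independent given $T$, and

$$E[M_U\mid T=t]=\bar M_\theta(t):=\sum_uM_u\frac{w_u(t)}{w(t)},\qquad 
E[\bar Z\mid T=t]=\mu(t):=\frac{\int\bar z\,\phi(t-z)\tilde F(dz)}{q(t)} .$$

The first function does not involve $F$. The second equals $(1,\,t+\nabla q(t)/q(t))$. Write $q_0$ and $\mu_0$ for $q$ and $\mu$ at $(\theta_0,F_0)$, and define

$$\psi_\theta(u,v)=\{M_u-\bar M_\theta(v+\beta_u)\}\,\mu_0(v+\beta_u),\qquad \mathcal I=P_0\,\psi_{\theta_0}\psi_{\theta_0}^t. \tag{5}$$

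By (4), $\psi_\theta$ has mean zero under $(\theta,F)$ whenever it is integrable.

We shall need a moment bound. If $\tilde F(|z|\le b)\ge c>0$, then

$$q(t)\ge c'\phi(t)e^{-b|t|},\qquad E[\,|Z|^j\mid T=t]\le C_j(1+|t|)^j, \tag{6}$$

with constants depending only on $b,c,d,j$. The first inequality is immediate. For the second, split the integral at $|z-t|=|t|+b+j$ and use the first inequality on the outer part.

The derivatives of $\mu_0$ are conditional cumulants of $Z$. By (6), $\psi_\theta$ and its first two derivatives in $\theta$ are therefore bounded by a polynomial in $|v|$, locally uniformly in $\theta$.

The next lemma is essentially known ([2]; [11], Chapter 25). We include the argument because it is short.

**Lemma 1** *Under (C.1) and (C.2), $\psi_{\theta_0}$ is the efficient score for $\theta$, the matrix $\mathcal I$ is positive definite, and the derivative of $\theta\mapsto P_0\psi_\theta$ at $\theta_0$ is $-\mathcal I$.*

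*Proof.* By (4), every score for $F$ is a function of $T$. These scores include $E[g(Z)|T]$ for all bounded $g$ of mean zero. Suppose that $f(T)$ is square integrable, has mean zero, and is orthogonal to all of them. Then $\int f(t)w(t)\phi(t-z)dt=0$ for $F_0$-almost every $z$. This integral is an entire function of $z$, by (6) and the Cauchy–Schwarz inequality. By (C.2) it vanishes identically, so $f=0$ by uniqueness of Laplace transforms.

The efficient score is thus obtained from the score for $\theta$ by subtracting its conditional mean given $T$. The score for $\theta$ is $M_U\mu_0(T)$ minus a function of $T$, which gives (5).

If $x^t\mathcal Ix=0$, then $x^tM_u\mu_0(t)=0$ for all $u$ and $t$, because $M_0=0$. Deconvolution gives $x^tM_u\bar z=0$ for $F_0$-almost every $z$. By (C.2), $x^tM_u=0$ for all $u$, so $x=0$.

The last assertion follows by differentiating $E_{\theta,F_0}\psi_\theta=0$. The polynomial bounds and (C.1) justify the differentiation. ∎

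## 4 Efficiency Theorem.

Let $\Delta_n=n^{-1/2}\sum_i\psi_{\theta_0}(Y_i)$, so that $\Delta_n\to N(0,\mathcal I)$ in distribution.

**Theorem 1** *Assume (C.1) and (C.2).*

*(a) With probability tending to one, $l_n$ attains its supremum. Every estimate with $l_n(\hat\theta,\hat F)\ge\sup l_n-o_P(1)$ satisfies*

$$\sqrt n(\hat\theta-\theta_0)=\mathcal I^{-1}\Delta_n+o_P(1).$$

*Thus $\hat\theta$ is semiparametrically efficient, with limit law $N(0,\mathcal I^{-1})$.*

*(b) For each $B>0$ there is $c>0$ such that, with probability tending to one,*

$$\sup_{|x|\le(\log n)^B}\Big|pl_n(\theta_0+x/\sqrt n)-pl_n(\theta_0)-x^t\Delta_n+\tfrac12x^t\mathcal Ix\Big|\le\exp\{-(\log n)^c\}. \tag{7}$$

*(c) If $\Theta_0$ is an affine subspace of codimension $s$ containing $\theta_0$, then $2\{\sup_{R^k}pl_n-\sup_{\Theta_0}pl_n\}\to\chi^2_s$ in distribution.*

*(d) For an estimate as in (a), let $\hat\psi$ be $\psi_{\hat\theta}$ with $\mu_0$ replaced by the function $\mu$ of $(\hat\theta,\hat F)$. Then $n^{-1}\sum_i\hat\psi(Y_i)\hat\psi(Y_i)^t\to\mathcal I$ in probability.*

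Condition (C.1) allows normal, gamma and Weibull covariates, and all bounded ones. Condition (C.2) allows atoms and asks for no smoothness. In particular, both hold in the simulation design of [1], for every error variance. Neither condition is imposed on the fitted distribution.

The proof rests on the gradient function of the mixture likelihood [12]. Let $F$ maximize $l_n(\theta,\cdot)$, let $P$ be the distribution of $Y$ under $(\theta,F)$, and let $P_n$ be the empirical distribution. For complex $\zeta$ define

$$D(\zeta)=(P_n-P)\frac{\phi(T-\zeta)}{q(T)}=P_n\frac{\phi(T-\zeta)}{q(T)}-N(\zeta).$$

Differentiating the likelihood from $F$ toward a point mass, and noting that $\int D\,d\tilde F=0$, gives

$$D\le0\ \text{ on }R^d,\qquad D=0\quad F\text{-almost everywhere}. \tag{8}$$

We first show that $D$ is of order $n^{-1/2}$, up to logarithms. Now $D$ vanishes under $F$, and $F$ is close to $F_0$ when tested against entire functions. Hence $D$ is smaller by a further power of $n$ on a set of positive Lebesgue measure. This smallness spreads to a growing complex ball, and Fourier inversion transfers it to the least favorable direction. As a result the score (3) agrees with $\sum_i\psi_\theta(Y_i)$ to order $o(\sqrt n)$.

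Several ingredients have precedents. Hellinger rates like the one in Lemma 3 below are known for normal location mixtures ([13], [14], [15]). Lambert and Tierney [16] proved asymptotic equivalence of fitted and empirical probabilities for Poisson mixtures. Polyanskiy and Wu [17] applied complex analysis to the gradient function to bound the number of atoms from above. The use of a quadratic expansion such as (7) for inference follows [18].

## 5 Some Concluding Remarks.

Under (C.1) and (C.2), likelihood inference in the structural logistic model does not require a model for the covariate. It also needs no bandwidth, penalty or preliminary estimate. The fitted mixture makes the score equation (3) asymptotically equivalent to the optimal equation of [2], and the likelihood selects the correct root.

Part (a) says how accurate a numerical procedure needs to be: an error of $o_P(1)$ in the log-likelihood suffices. We have not proved that a particular algorithm reaches this accuracy. Standard errors can be taken from (d). The matrix estimated in [1] treats $F$ as known, and so does not account for fitting it.

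The theorem does not cover purely discrete $F_0$, additional error-free covariates, or unknown $\Sigma$. Condition (C.2) is used in an essential way in Lemma 5, and we make no claim about the limit law without it.

## Appendix: Proof of Theorem 1.

Fix $A>0$ and let

$$\mathcal L_n=\{(\theta,F):\ l_n(\theta,F)\ge l_n(\theta_0,F_0)-(\log n)^A\}.$$

Positive constants $C,c$ may depend on $A$, the model and $(\theta_0,F_0)$, but not on the data or on $(\theta,F)\in\mathcal L_n$. All statements are for large $n$. We use the generic notation

$$\delta_n=Cn^{-1/2}(\log n)^C,\qquad \varepsilon_n=C\exp\{-(\log n)^c\},$$

with constants that may change from line to line. Both sequences absorb powers of $\log n$, and $\delta_n\varepsilon_n$ is bounded by a sequence of the form $n^{-1/2}\varepsilon_n$. Put

$$R=\lceil(\log n)^{2/a}\rceil,\qquad\rho=(\log n)^{1/4},\qquad Q_r=\{0,\dots,J\}\times[-r,r]^d .$$

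By (C.1), $P_0(|V|>r)\le C\exp(-r^a)$. We write $\|\cdot\|_P$ for the norm of $L^2(P)$.

Call $f(u,v)$ *regular* if each $f(u,\cdot)$ extends holomorphically to the complex $R^{-2}$-neighborhood of $[-R,R]^d$ and is bounded there by $\exp(R^3)$. Vector functions are treated coordinatewise.

Regularity will be checked as follows. Let $\nu$ be a measure of mass at most one that gives mass at least $c$ to a fixed ball. Uniformly in such $\nu$ and in real $x,y$ with $|x|\le2\sqrt dR$ and $|y|\le R^{-2}$,

$$(\phi*\nu)(x+iy)=\{1+o(1)\}(\phi*\nu)(x),\qquad(\phi*\nu)(x)\ge e^{-CR^2}. \tag{9}$$

The lower bound is clear. For the first assertion use

$$\phi(x+iy-z)=\phi(x-z)\exp\{iy^t(z-x)+|y|^2/2\}. \tag{10}$$

The region $|z|>R^{3/2}$ contributes $O(e^{-R^3/4})$ to the convolution. Elsewhere the exponent in (10) is $O(R^{-1/2})$.

**Lemma 2** *There are events $\Omega_n$, of probability tending to one, on which $\max_i|V_i|\le R/4$ and*

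$$|(P_n-P_0)(f1_{Q_r})|\le\delta_n\|f1_{Q_r}\|_{P_0}+3/n$$

*for all regular $f$ and all integers $1\le r\le R$.*

*Proof.* Divide $[-R,R]^d$ into cubes of side $1/\lceil2\sqrt dR^2\rceil$. On each cube replace $f(u,\cdot)$ by its Taylor polynomial of degree $3R^3$ about the center. Cauchy's estimate on complex lines bounds the error by $\exp(R^3)2^{-3R^3}\le1/n$.

Thus $f1_{Q_r}$ is within $1/n$ of a member of a fixed linear space of piecewise polynomials. The dimension $L$ of this space is at most $(\log n)^C$. Let $b_1,\dots,b_L$ be an orthonormal basis of it in $L^2(P_0)$. For every $g$ in the space,

$$|(P_n-P_0)g|^2\le\|g\|_{P_0}^2\sum_{j=1}^L|(P_n-P_0)b_j|^2 .$$

The sum has expectation at most $L/n$. Let $\Omega_n$ be the event that the sum is at most $L(\log n)/n$ and that $\max_i|V_i|\le R/4$. ∎

Lemmas 3 to 6 are deterministic statements on $\Omega_n$.

**Lemma 3** *Uniformly over $(\theta,F)\in\mathcal L_n$, with $p=p_{\theta,F}$,*

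$$\|\sqrt p-\sqrt{p_0}\|_2\le\delta_n,\qquad|\theta-\theta_0|=o(1),\qquad\sup_{|t|\le\rho}|\mu(t)-\mu_0(t)|\le n^{-1/5},$$

*and (6) holds with fixed constants.*

*Proof.* Let $\bar p=(p+p_0)/2$ and $f=(\bar p/p_0)^{1/2}-1$. For each $u$, both $\bar p(u,\cdot)$ and $p_0(u,\cdot)$ satisfy (9), so $f$ is regular. Concavity of the logarithm gives

$$2P_nf\ge P_n\log(\bar p/p_0)\ge\tfrac12P_n\log(p/p_0)\ge-\frac{(\log n)^A}{2n}.$$

Put $\kappa=\|f\|_{P_0}$. Then $P_0f=-\kappa^2/2$. Since $f\ge-1$, we have $P_0(f1_{Q_R})\le-\kappa^2/2+1/n$. Lemma 2 now yields $\kappa^2/2\le\delta_n\kappa+\delta_n^2$, and so $\kappa\le\delta_n$. The first claim follows from $|\sqrt p-\sqrt{p_0}|\le4|\sqrt{\bar p}-\sqrt{p_0}|$. In particular, $\|p-p_0\|_1\le\delta_n$.

Next consider any sequence with $p_{\theta_j,F_j}\to p_0$ in $L^1$. Taking Fourier transforms shows that $\pi_{\theta_j}(u|\cdot)F_j\to\pi_{\theta_0}(u|\cdot)F_0$ weakly for each $u$. Hence $F_j\to F_0$ weakly.

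Suppose that, along a subsequence, $|\theta_j|\to\infty$ and $\theta_j/|\theta_j|\to x$. Choose $u$ with $x^tM_u\ne0$. Then $\pi_{\theta_j}(0|z)\to0$ locally uniformly where $x^tM_u\bar z>0$, and $\pi_{\theta_j}(u|z)\to0$ locally uniformly where $x^tM_u\bar z<0$. Since $\pi_{\theta_0}>0$, both open sets are $F_0$-null. This contradicts (C.2).

Any finite limit point $\theta$ satisfies $\pi_\theta=\pi_{\theta_0}$ almost everywhere under $F_0$, so $\theta=\theta_0$ by (C.2). This proves the second claim. Weak convergence also shows that $\tilde F(|z|\le b)\ge c$ throughout $\mathcal L_n$ for a fixed $b$, which gives (6).

Finally, the Fourier transform of $q-q_0$ is bounded by $\min(\delta_n,2e^{-|\xi|^2/2})$. Therefore $|q-q_0|+|\nabla q-\nabla q_0|\le C\delta_n^{1/2}$ everywhere. For $|t|\le\rho$, both $q$ and $q_0$ are at least $e^{-C\rho^2}=n^{-o(1)}$. The third claim follows from $\mu=(1,t+\nabla q/q)$. ∎

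Let $P$ be the distribution with density $p$. For bounded $g$, the Hellinger bound gives

$$\|g\|_{P_0}\le\|g\|_P+\delta_n\|g\|_\infty,\qquad|(P_0-P)g|\le\delta_n(\|g\|_{P_0}+\|g\|_P).$$

The second inequality needs only square integrability. Combining these with Lemma 2, we obtain

$$|(P_n-P)g|\le\delta_n\|g\|_P+\delta_n^2(1+\|g\|_\infty)\qquad\text{for }g=f1_{Q_r},\ f\text{ regular}. \tag{11}$$

In the next three lemmas, $(\theta,F)\in\mathcal L_n$ and $F$ maximizes $l_n(\theta,\cdot)$. Thus (8) holds, and by (2) the support of $F$ lies in $|z|\le R/2$.

**Lemma 4** *There is a constant $K$ such that $|D(\zeta)|\le\delta_n\exp(K|\zeta|^2)$ for all complex $\zeta$.*

*Proof.* Define a positive measure by $\nu(S)=(P_n+P)[1\{T\in S\}/q(T)]$. By (8), for real $z$,

$$\int\phi(t-z)\nu(dt)\le2N(z)\le Ce^{C|z|}. \tag{12}$$

With (10) this gives $|D(\zeta)|\le C\exp(C|\zeta|^2)$. For any fixed $c_1\in(0,1]$, the lemma follows on $|\zeta|\ge c_1\sqrt{\log n}$ by taking $K$ large.

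Now let $|\zeta|\le c_1\sqrt{\log n}$. Put $f=\phi(T-\zeta)/q(T)$, which is regular by (9), and $r=\lceil8\sqrt{\log n}\rceil$. Outside $Q_r$ we have $|T|\ge7\sqrt{\log n}$. By (12), $\nu$ gives mass at most $Ce^{C|z|}$ to the unit ball about $z$. Summing over such balls,

$$(P_n+P)(|f|1_{Q_r^c})\le\sqrt n\int_{|t|\ge7\sqrt{\log n}}\exp\{-\tfrac12(6|t|/7)^2\}\,\nu(dt)\le1/n .$$

By (6), $|f|\le C\exp\{|\zeta|^2/2+(|\zeta|+b)|T|\}$. This is at most $n^{1/4}$ on $Q_r$ if $c_1$ is small enough. Again by (6),

$$\|f\|_P^2=\int\frac{|\phi(t-\zeta)|^2w(t)}{q(t)}\,dt\le C\exp(C|\zeta|^2).$$

An application of (11) completes the proof. ∎

The next lemma is the main step. It uses the Remez inequality of Brudnyi and Ganzburg [19]. If $S$ is a subset of positive measure of a convex body $Q\subset R^d$ and $g$ is a real polynomial of degree at most $m$, then

$$\sup_Q|g|\le\{4d\operatorname{vol}(Q)/\operatorname{vol}(S)\}^m\sup_S|g|. \tag{13}$$

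**Lemma 5** $\ \sup_{|\zeta|\le2\rho}|D(\zeta)|\le n^{-1/2}\varepsilon_n$.

*Proof.* Let $D^*$ be $D$ divided by the sequence $\delta_n$ of Lemma 4. It is entire, real on $R^d$, and bounded by $\exp(K|\zeta|^2)$. Put

$$\Psi(\zeta)=D^*(\zeta)^2\exp\{-(2K+1)\zeta^t\zeta\}.$$

Then $\Psi\ge0$ on $R^d$, and $\int\Psi\,dF=0$ by (8). Moreover,

$$|\Psi(x+iy)|\le\exp\{-|x|^2+(4K+1)|y|^2\}.$$

Shifting the contour in the Fourier integral and optimizing over $y$ gives $|\hat\Psi(\xi)|\le Ce^{-\gamma|\xi|^2}$, where $\gamma=1/(16K+4)$.

The laws of $V$ under $P$ and $P_0$ are within $\delta_n$ in total variation. The characteristic functions of $F$ and $F_0$ therefore differ by at most

$$\min(2,\delta_ne^{|\xi|^2/2})\le2\delta_n^\gamma e^{\gamma|\xi|^2/2}.$$

Fourier inversion now gives

$$\int\Psi\,dF_0=\int\Psi\,d(F_0-F)\le C\delta_n^\gamma\le n^{-c}. \tag{14}$$

By (C.2), there is a fixed set $S_0$ of positive measure, inside a fixed cube $Q$, on which $F_0$ dominates a positive multiple of Lebesgue measure. By (14) and Chebyshev's inequality, $|D^*|\le n^{-c}$ on a set $S\subset S_0$ with $\operatorname{vol}(S)\ge\operatorname{vol}(S_0)/2$.

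Let $g$ be the Taylor polynomial of $D^*$ at the origin, of total degree $m=\lceil(\log n)^{3/4}\rceil$. Cauchy's estimate on circles of radius $\sqrt m$ gives

$$|D^*(\zeta)-g(\zeta)|\le e^{Km}(|\zeta|/\sqrt m)^m,\qquad|\zeta|\le\sqrt m/2. \tag{15}$$

Using (15) on $S$ and then (13),

$$\sup_Q|g|\le C^m(n^{-c}+m^{-m/2}).$$

Bernstein's inequality for the growth of a polynomial off an interval, applied in each variable, gives the same bound on the unit polydisc with a larger $C$. On each complex line through the origin $g$ has degree at most $m$. Passing from the unit ball to $|\zeta|\le2\rho$ therefore costs a factor of at most $(2\rho)^m$. Using (15) once more,

$$\sup_{|\zeta|\le2\rho}|D^*(\zeta)|\le(C\rho)^m(n^{-c}+m^{-m/2}).$$

Here $(C\rho)^m=n^{o(1)}$ and $\rho/\sqrt m\to0$. The right side is thus at most $2e^{-m}$, which proves the lemma. ∎

**Lemma 6** $\ |n^{-1}h_n(\theta,F)-P_n\psi_\theta|\le n^{-1/2}\varepsilon_n$.

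*Proof.* For any $g$ bounded on the support of $F$, (8) gives

$$(P_n-P)E[g(Z)|Y]=\int gD\,d\tilde F=0 .$$

Apply this to $g(z)=\sum_j\pi_\theta(j|z)M_j\bar z$. Since the score has mean zero under $P$, (3) becomes $n^{-1}h_n=(P_n-P)[M_U\mu(T)]$. As $P\psi_\theta=0$, it follows that

$$n^{-1}h_n=P_n\psi_\theta+(P_n-P)f_1+(P_n-P)f_2,$$

where

$$f_1=\{M_U-\bar M_\theta(T)\}\{\mu(T)-\mu_0(T)\},\qquad f_2=\bar M_\theta(T)\mu(T).$$

We record three facts. First, $\bar M_\theta$ is holomorphic and bounded in a fixed tube $|\mathrm{Im}\,t|\le c$, since $\mathrm{Re}\,w_u\ge|w_u|/2$ there.

Second, $F$ is supported in $|z|\le R/2$. Hence $|\mu|\le R$ on $R^d$ and $P(Q_R^c)\le Ce^{-R^2/8}$. For a regular $f$ with $|f|\le CR(1+|V|)$ on the whole sample space, (11) therefore gives

$$|(P_n-P)f|\le\delta_n\|f\|_P+\delta_n^2. \tag{16}$$

Third, $P(|V|>\rho/2)\le P_0(|V|>\rho/2)+\delta_n\le\varepsilon_n$. Given $Z$, we have $|V|\ge|Z|$ with probability at least one half. Consequently

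$$P(|T|>\rho)\le\varepsilon_n,\qquad F(|z|>\rho)\le\varepsilon_n. \tag{17}$$

*The term $f_1$.* This function is regular by (9). By Lemma 3 it is at most $Cn^{-1/5}$ when $|T|\le\rho$, and by (6) we have $P|f_1|^4\le CR^4$. Together with (17), this gives $\|f_1\|_P\le\varepsilon_n$. The required bound follows from (16).

*The term $f_2$.* For real $\xi$ put

$$\Phi(\xi)=(P_n-P)[e^{i\xi^tT}\mu(T)].$$

We claim that

$$|\Phi(\xi)|\le\begin{cases}n^{-1/2}\varepsilon_n,&|\xi|\le\rho,\\ \delta_n,&\rho<|\xi|\le R,\\ 2R,&|\xi|>R.\end{cases} \tag{18}$$

The last bound is trivial, and the middle one follows from (9) and (16). For the first, write $\mu=\mu_{\rm in}+\mu_{\rm out}$ by splitting the integral in its numerator at $|z|=\rho$. By (10),

$$(P_n-P)[e^{i\xi^tT}\mu_{\rm in}(T)]=\int_{|z|\le\rho}\bar z\,e^{i\xi^tz-|\xi|^2/2}D(z+i\xi)\,\tilde F(dz).$$

Lemma 5 bounds this by $n^{-1/2}\varepsilon_n$. The function $e^{i\xi^tT}\mu_{\rm out}(T)$ is regular. By Jensen's inequality and (17), its squared $L^2(P)$ norm is at most $R^2F(|z|>\rho)\le\varepsilon_n$. Applying (16) to it proves (18).

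Let $\chi=\phi*1_{[-3R,3R]^d}$. On $Q_R$ we have $1-\chi(T)\le Ce^{-R^2/2}$. Replacing $\bar M_\theta$ by $\chi\bar M_\theta$ thus changes $(P_n-P)f_2$ by at most $1/n$.

By (10), $|\chi(x+iy)|\le e^{|y|^2/2}\chi(x)$. A contour shift within the tube therefore gives

$$\chi(t)\bar M_\theta(t)=\int G(\xi)e^{i\xi^tt}d\xi,\qquad|G(\xi)|\le C(\log n)^Ce^{-c|\xi|}.$$

It remains to bound $\int G(\xi)\Phi(\xi)d\xi$. Up to powers of $\log n$, the three ranges in (18) contribute $n^{-1/2}\varepsilon_n$, $\delta_ne^{-c\rho}$ and $e^{-cR}$. Since $R\ge(\log n)^2$, each is at most $n^{-1/2}\varepsilon_n$. ∎

We now prove the four parts of Theorem 1.

*Part (b).* The Hessian of $\log\pi_\theta(u|z)$ in $\theta$ is bounded by $C|\bar z|^2$. Jensen's inequality, applied conditionally on each $Y_i$, gives

$$l_n(\theta,F_0)-l_n(\theta_0,F_0)\ge(\theta-\theta_0)^th_n(\theta_0,F_0)-C|\theta-\theta_0|^2\sum_iE_0[\,|\bar Z|^2\mid Y=Y_i].$$

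The score here is $O_P(\sqrt n)$ and the sum is $O_P(n)$. Take $A=2B+1$. With probability tending to one, every $\theta=\theta_0+x/\sqrt n$ with $|x|\le(\log n)^B$, paired with any maximizer $F$ of $l_n(\theta,\cdot)$, then belongs to $\mathcal L_n$. So Lemma 6 applies to all these pairs.

By Lemma 1, Taylor's formula and the polynomial bounds on the derivatives of $\psi_\theta$, uniformly over the same $x$,

$$\sqrt nP_n\psi_\theta=\Delta_n-\mathcal Ix+O_P\{n^{-1/2}(\log n)^{2B}\}.$$

Hence, with probability tending to one,

$$|n^{-1/2}h_n(\theta,F)-\Delta_n+\mathcal Ix|\le\varepsilon_n \tag{19}$$

for all these pairs.

The function $s\mapsto pl_n(\theta_0+sx/\sqrt n)$ is Lipschitz on $[0,1]$. Wherever it is differentiable, its derivative equals $n^{-1/2}x^th_n(\theta_0+sx/\sqrt n,F)$ for any maximizer $F$ at that point. This is because $pl_n-l_n(\cdot,F)$ is nonnegative and vanishes there. Integrating (19) over $s$ proves (7).

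*Part (a).* Take $A=1$. Suppose that $pl_n(\theta)\ge l_n(\theta_0,F_0)-\log n$, and let $F$ be a maximizer at $\theta$. On $\Omega_n$, Lemma 3 gives $|\theta-\theta_0|=o(1)$ and

$$|P_0\psi_\theta|=|(P_0-P)\psi_\theta|\le\delta_n(\|\psi_\theta\|_{P_0}+\|\psi_\theta\|_P).$$

Both norms are at most $CR$. By Lemma 1 there is therefore a $B$ such that, on $\Omega_n$,

$$pl_n(\theta)\ge l_n(\theta_0,F_0)-\log n\quad\text{implies}\quad|\theta-\theta_0|\le n^{-1/2}(\log n)^B. \tag{20}$$

The function $pl_n$ is continuous and $pl_n(\theta_0)\ge l_n(\theta_0,F_0)$. Hence its supremum is attained, and so is that of $l_n$.

For an estimate as in (a), put $\hat x=\sqrt n(\hat\theta-\theta_0)$ and $x^*=\mathcal I^{-1}\Delta_n$. By (20) and the tightness of $\Delta_n$, both lie in the range of (7) with probability tending to one. Since $pl_n(\hat\theta)\ge pl_n(\theta_0+x^*/\sqrt n)-o_P(1)$, (7) gives

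$$(\hat x-x^*)^t\mathcal I(\hat x-x^*)=o_P(1).$$

This is the stated expansion. By Lemma 1 its influence function is the efficient one, so $\hat\theta$ is regular and efficient ([11], Lemma 25.23).

*Part (c).* By (20), both suprema may be restricted to the range of (7). Up to $o_P(1)$, the statistic is then the squared distance from $\mathcal I^{-1/2}\Delta_n$ to the subspace $\mathcal I^{1/2}(\Theta_0-\theta_0)$. The vector is asymptotically standard normal and the subspace has codimension $s$.

*Part (d).* The pair $(\hat\theta,\hat F)$ belongs to $\mathcal L_n$ with probability tending to one. By Lemma 3, $\hat\psi\to\psi_{\theta_0}$ uniformly on compact sets in probability, and $|\hat\psi|\le C(1+|V|)$ with probability tending to one. The claim follows from the law of large numbers and $P_0|V|^2<\infty$. ∎
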